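# Minimax Comparison of Two Regression Curves for Every Pair of Fixed Designs

Claude

*Autonomous unpublished manuscript*

*We determine, up to constant factors, the smallest $L^2$ distance at which two regression functions can be distinguished, for every pair of fixed designs in any dimension. The errors are independent, with known variances and bounded kurtosis. The curves lie in Hölder balls, their difference is at least as smooth as they are, and the null hypothesis may allow rougher curves than the alternative. The separation rate solves one equation involving two local quadratic programs. The constants do not depend on the designs, sample sizes, variances or Hölder radii. The lower bound is attained by a difference of two sums of squares, tuned with the known class parameters. For several standard designs, we find exactly how rough the null curve may be, or how fast a design density may vanish, before the classical rate $n^{-4/9}$ is lost.*

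**Keywords** Comparison of regression curves; Fixed design; Matching; Minimax lower bound; Separation rate.

**Mathematics Subject Classification** Primary 62G10; Secondary 62C20.

## 1. Introduction

Two regression curves are seldom measured at the same points or with the same accuracy. Suppose that we observe

$$y_{ij}=f_i(x_{ij})+\varepsilon_{ij},\qquad j=1,\dots,n_i,\quad i=1,2,$$

where the $x_{ij}$ are given points of $\Omega=[0,1]^d$ and the errors are independent, with mean zero and variances $\sigma_{ij}^2>0$. The question is how large $\delta=f_1-f_2$ must be before the hypothesis $f_1=f_2$ can be reliably rejected.

Tests for unequal designs were studied by Dette and Neumeyer (2001), Neumeyer and Dette (2003), and Munk et al. (2007), among others. Zou et al. (2010) combined a variance-weighted generalized likelihood ratio with the bandwidth rule of Guerre and Lavergne (2005). Their statistic has a null limit free of the designs and variances, and it detects differences of order $n^{-4/9}$ up to an iterated logarithm. This is the one-sample minimax rate for a signal with two bounded derivatives (Ingster and Suslina, 2003). Their theory, however, requires both curves to be twice differentiable, even under the null hypothesis, and both design densities to be regular and bounded away from zero.

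The closest work on a smooth difference between rough curves concerns estimation. Gao and Han (2020) found the minimax risk for two translates of one grid. They also treated random designs, up to logarithms and for smoothness at most one, by discarding poorly matched observations. Further random-design rates are due to Kennedy et al. (2024), Hou and Li (2026), and Liu and Neykov (2026). For arbitrary fixed designs, the theory of Donoho (1994) gives optimal inference on a linear functional of $\delta$; see Armstrong and Kolesár (2021). It does not cover $L^2$ separation, where the alternative is not convex.

In this article, we prove a lower bound for every pair of designs and construct a test that attains it. We know of no earlier characterization of this kind. The null curve, the alternative curves, and their difference each have their own smoothness. We can therefore ask how far the null hypothesis of Zou et al. (2010) can be enlarged while the alternatives remain smooth.

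For illustration, let $d=1$, let the null curve have smoothness $\beta\le2$, and let the difference have smoothness 2. With about $n$ points in each sample, the separation rate is $n^{-e}$, with $e$ as follows.

| Design | Both curves have smoothness 2 under the alternative | The curves have smoothness $\beta$ under the alternative |
|---|---|---|
| Common grid | $\frac49$ | $\frac49$ |
| Independent random points with densities bounded above and below, conditionally on the points | $\min\{\frac49,\frac{6\beta}{9\beta+2},\frac{2\beta}{2\beta+1}\}$ | $\min\{\frac49,\frac{8\beta}{9\beta+4}\}$ |
| Simulation design (12) of Zou et al. (2010), $n_1=n_2$ | $\min\{\frac49,\beta\}$ | $\min\{\frac49,\beta\}$ |

Several tools are borrowed. Random-sign mixtures go back to Ingster, and the duality between two-point problems and linear estimators is that of Donoho (1994). Design-dependent local bandwidths appear in Gaïffas (2005), and spatially varying partitions in the density tests of Balakrishnan and Wasserman (2019). A difference of squared distances, with a trade-off between two sample sizes like the one below, is used for likelihood-free testing by Gerber and Polyanskiy (2024).

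Section 2 describes the test and states the main results. Section 3 evaluates the rate for three kinds of design. All proofs are in the Appendix.

## 2. Methodology

### 2.1. *Testing Procedure*

We use the maximum norm $|\cdot|$ on $\mathbb R^d$ and the induced operator norm for derivatives. The $L^2(\Omega)$ norm is $\|\cdot\|$. For $s>0$, let $\ell$ be the largest integer strictly below $s$, and put

$$[f]_s=\sup_{x\ne y}\frac{|D^\ell f(x)-D^\ell f(y)|}{|x-y|^{s-\ell}},\qquad \|f\|_{(s)}=\max\Big\{[f]_s,\ \max_{0\le j\le\ell}\sup|D^jf|\Big\}.$$

The hypotheses are

$$H_0:\quad f_1=f_2,\quad \|f_2\|_{(\beta_0)}\le L_0,$$

$$H_1(\rho):\quad \|f_2\|_{(\beta_1)}\le L_1,\quad \|\delta\|_{(\gamma)}\le M,\quad \|\delta\|\ge\rho .$$

Fix $0<\alpha<1/2$. The separation rate $\rho^*$ is the infimum of those $\rho$ for which some test has both error probabilities uniformly at most $\alpha$. Since $H_1(\rho)$ is empty for $\rho>M$, we have $\rho^*\le M$.

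Fix an infinitely differentiable function $\psi$ with compact support in $(0,1)^d$, such that $0\le\psi\le1$, $[\psi]_\gamma\le1$, and $\psi$ equals a constant $\psi_0>0$ on $[1/4,3/4]^d$. Dyadic subcubes of $\Omega$ are taken to be open. Such a cube $I$ has center $x_I$, side $h_I$ and volume $|I|$. Let $\psi_I$ be $\psi$ translated and dilated to $I$, with unchanged height. Put

$$a_I=Mh_I^\gamma,\qquad Q_I(u_1,u_2)=\sum_{i=1}^2\ \sum_{j:\,x_{ij}\in I}\frac{u_i(x_{ij})^2}{\sigma_{ij}^2}.$$

For $k=0,1$, define the *local information*

$$F_k(I)=\min\big\{Q_I(g+\psi_I,\,g):\ g=0\text{ on }\mathbb R^d\setminus I,\ \ a_I[g]_{\beta_k}\le L_k\big\}.\tag{1}$$

The minimum exists by the Arzelà–Ascoli theorem. It measures how visible a bump in the difference remains when a common curve is chosen to hide it.

Call $I$ *$\rho$-weak* if

$$\rho^2F_0(I)\min\{1,\ a_I^2F_1(I)\}\le|I|.\tag{2}$$

Let $h_\rho(x)$ be the side of the largest $\rho$-weak dyadic cube containing $x$. Cubes without design points are weak, so $h_\rho$ is defined almost everywhere. Set

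$$V(\rho)=M^2\int_\Omega h_\rho(x)^{2\gamma}\,dx,\qquad R=\sup\{\rho>0:\ V(\rho)\ge\rho^2\}.\tag{3}$$

The function $V$ is positive, nonincreasing and at most $M^2$. Hence $0<R\le M$.

To construct the test, take $\rho=2R$ and let $q$ be the integer in Lemma A.1. If some cube of side $2^{-q}$ is weak, then $R$ is of order $M$, and we use the test that never rejects.

Otherwise, start from the unit cube. Split a cube into its $2^d$ children whenever none of its descendants $q+1$ generations below is weak. A cube that is split contains two distinct design points, so the process ends in a finite partition $\mathcal P$.

For $I\in\mathcal P$, Lemma A.3 provides two linear estimators $Z_{0,I}$ and $Z_{1,I}$ of $\delta(x_I)$, based on the responses in $I$. The bias of the first is controlled over the null class. The second has a smaller variance bound, but its bias is controlled only over the alternative class. Define

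$$T=\sum_{I\in\mathcal P}|I|\big\{Z_{0,I}^2-(Z_{1,I}-Z_{0,I})^2-c_I\big\},\tag{4}$$

where $c_I=\operatorname{Var}Z_{0,I}-\operatorname{Var}(Z_{1,I}-Z_{0,I})$. We reject $H_0$ when $T>AR^2$, for a sufficiently large constant $A$.

**Remark 2.1.** Suppose the samples have total precisions $P_1$ and $P_2$ in $I$. Replacing $\psi_I$ by 1 and $g$ by an unrestricted constant in (1) gives $P_1P_2/(P_1+P_2)$. This is the weight in the noncentrality parameter $\zeta_\delta$ of Zou et al. (2010). Formula (1) also accounts for the positions of the two samples within $I$.

### 2.2. *Main Results*

We use two conditions. Neither restricts the designs, and repeated points are allowed.

**Conditions**

(B1) $0<\beta_0\le\beta_1\le\gamma$ and $L_0\ge L_1\ge M>0$.

(B2) The errors are independent and centered, with known variances $\sigma_{ij}^2$, and $E\varepsilon_{ij}^4\le\kappa\sigma_{ij}^4$ for a fixed $\kappa\ge3$.

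Error probabilities are taken uniformly over the laws in (B2). The positive constants $c,c_0,C,A$ depend only on $d,\beta_0,\beta_1,\gamma,\kappa,\alpha$ and $\psi$.

We first relate (1) to matching. For a set $S$, consider the pairs $(j,l)$ with $x_{1j},x_{2l}\in S$ and $|x_{1j}-x_{2l}|\le t$. Let $\mathcal M(S,t)$ be the largest total of nonnegative weights $\pi_{jl}$ on these pairs, subject to

$$\sum_l\pi_{jl}\le\sigma_{1j}^{-2},\qquad \sum_j\pi_{jl}\le\sigma_{2l}^{-2}.$$

With unit variances, this is the largest number of disjoint pairs at distance at most $t$. Let $I^\circ$ be the cube concentric with $I$ and of half its side, and put

$$t_k(I)=h_I\big\{a_I/(L_kh_I^{\beta_k})\big\}^{1/(\beta_k\wedge1)}.$$

For $\beta_k\le1$, this is $(a_I/L_k)^{1/\beta_k}$.

**Proposition 2.1.** *Under* (B1), $F_k(I)\ge c\,\mathcal M(I^\circ,c_0t_k(I))$. *If $\beta_k\le1$, then also $F_k(I)\le\mathcal M(I,t_k(I))$.*

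The next theorem is our lower bound.

**Theorem 2.1.** *Suppose* (B1) *holds and the errors are normal with known variances. For every pair of designs, no test of $H_0$ against $H_1(cR)$ has both error probabilities at most $\alpha$.*

It is sharp for every pair of designs.

**Theorem 2.2.** *Suppose* (B1) *holds.*

(i) *Under* (B2)*, the test of Sec.* 2.1 *has both error probabilities at most $\alpha$ for $H_0$ against $H_1(CR)$. Consequently,*

$$cR\le\rho^*\le CR.$$

(ii) *If $(\beta_0,L_0)=(\beta_1,L_1)$, a modified test has the same property for all independent centered errors whose variances are at most the given numbers $\sigma_{ij}^2$.*

**Remark 2.2.** When $\beta_0\le1$, Proposition 2.1 shows that $F_0$ counts only closely matched observations. The other observations can still contribute to $F_1$, and by (2) they can improve the rate. Their bias may be large under $H_0$, but it enters the mean of (4) through a negative square. This is why the test can use them and keep its level.

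**Remark 2.3.** Our tests use the parameters in (B1), and we do not study adaptation to them. The lower bound applies to all tests, including adaptive and bootstrap tests that have the required level over $H_0$.

## 3. Rates for Particular Designs

In this section $d=1$, $\gamma>1/2$, and (B1) and (B2) hold. The class parameters and the standard deviations $\sigma_{ij}=\sigma_i$ are fixed, and $n\to\infty$. Constants may now also depend on these quantities and on the fixed parameters of each design.

### 3.1. *Random Designs*

**Corollary 3.1.** *Let each design consist of $n$ independent draws from a density bounded away from zero and infinity, the two designs being independent. Let $\rho^*$ be the separation rate of the realized designs. Then $n^e\rho^*$ is bounded away from zero and infinity in probability, where*

$$e=\min\left\{\frac{2}{4+\frac1\gamma},\ \ \frac{2}{2+\frac1{\beta_0}},\ \ \frac{3}{4+\frac1\gamma+\frac1{\beta_0}},\ \ \frac{4}{4+\frac1\gamma+\frac1{\beta_0}+\frac1{\beta_1}}\right\}.$$

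For $\gamma=2$, the rate $n^{-4/9}$ holds exactly when $\beta_0\ge4/9$. Below this threshold, the case $\beta_1=2$ is easier than the case $\beta_1=\beta_0$ by a power of $n$, and it has a further change of regime at $\beta_0=1/3$.

These statements concern error probabilities conditional on the designs. The lower bound is not asserted for error probabilities averaged over the designs.

### 3.2. *Two Regular Grids*

The fixed design in the simulations of Zou et al. (2010), which follows Dette and Neumeyer (2001), is

$$x_{1j}=\frac{j-1}{n_1-1},\qquad x_{2j}=\frac{j}{n_2}.$$

**Corollary 3.2.** *For this design and every $\beta_1\in[\beta_0,\gamma]$,*

$$\rho^*\asymp\begin{cases}n^{-2\gamma/(4\gamma+1)},& n_1=n+1,\ n_2=n,\\[2pt] n^{-2\gamma/(4\gamma+1)}+n^{-\beta_0},& n_1=n_2=n.\end{cases}$$

For a rough null class, changing one sample size by one therefore changes the exponent.

### 3.3. *A Vanishing Design Density*

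We now keep all curves smooth and let one design have density proportional to $x^\nu$.

**Corollary 3.3.** *Let $\beta_0=\beta_1=\gamma=2$ and $\nu>0$. Take $x_{1j}=j/n$ and $x_{2j}=(j/n)^{1/(1+\nu)}$ for $1\le j\le n$. Then*

$$\rho^*\asymp\begin{cases}n^{-4/9},&\nu<5/8,\\ n^{-4/9}(\ln n)^{5/18},&\nu=5/8,\\ n^{-5/(10+2\nu)},&\nu>5/8.\end{cases}$$

In this family, the rate $(\ln\ln n/n)^{4/9}$ is thus attainable if and only if $\nu<5/8$.

## Appendix

On the unit cube, $\|f\|_{(s)}$ is nondecreasing in $s$, and $\|fg\|_{(s)}\le C\|f\|_{(s)}\|g\|_{(s)}$.

Suppose $g$ is defined on $\mathbb R^d$ and vanishes outside a cube of side $h$. Its continuous derivatives vanish on the boundary, so its seminorms can be computed within the closed cube. The mean value theorem then gives

$$[g]_s\le h^{s'-s}[g]_{s'}\quad(s\le s'),\qquad \sup|D^jg|\le h^{s'-j}[g]_{s'}\quad(j<s').\tag{A.1}$$

By (A.1) and (B1), a function feasible for $F_1(I)$ is feasible for $F_0(I)$, and $g=-\psi_I$ is feasible for both. Hence

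$$F_0(I)\le F_1(I)\le P(I):=\sum_{j:\,x_{2j}\in I}\sigma_{2j}^{-2}.\tag{A.2}$$

We need four lemmas for the main results.

**Lemma A.1.** *There is an integer $q\ge1$, depending only on $d,\beta_0,\beta_1,\gamma$, with the following property. If every dyadic cube of side $2^{-q}$ contains a point where $|f|\le b$, then $\|f\|_{(s)}\le C(b+[f]_s)$ for $s\in\{\beta_0,\beta_1,\gamma\}$.*

*Proof.* Let $p$ be the Taylor polynomial of $f$ of degree $\ell$ at the center of $\Omega$. Then $\|f-p\|_{(s)}\le[f]_s$. Equivalence of norms on polynomials gives $\|p\|_{(s)}+\sup|Dp|\le C_1\sup|p|$. Therefore

$$\sup|p|\le b+[f]_s+C_12^{-q}\sup|p|.$$

Choose $q$ with $C_12^{-q}\le1/2$ for all three values of $s$. ∎

Write $\operatorname{osc}_I\delta=\sup_I\delta-\inf_I\delta$.

**Lemma A.2.** *For each $\eta>0$ there is $C_\eta$ such that, for every finite dyadic partition $\mathcal P$ and every $\delta$ with $\|\delta\|_{(\gamma)}\le M$,*

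$$\sum_{I\in\mathcal P}|I|(\operatorname{osc}_I\delta)^2\le\eta\|\delta\|^2+C_\eta\sum_{I\in\mathcal P}|I|a_I^2.$$

*Proof.* Let $\mathcal S$ consist of the maximal dyadic cubes $K$ with $\sup_K|\delta|\ge a_K$. Each satisfies $\sup_K|\delta|\le2^\gamma a_K$. This follows from maximality, or from $\sup|\delta|\le M$ if $K$ is the unit cube. Lemma A.1, rescaled to $K$, gives

$$|\delta(x)-\delta(y)|\le Ca_K(|x-y|/h_K)^{\gamma\wedge1},\qquad x,y\in K.$$

Thus $|\delta|\ge a_K/2$ on a fixed fraction of $K$, and $\sum_{K\in\mathcal S}|K|a_K^2\le C\|\delta\|^2$.

Fix $0<\theta<1$. There are three cases for $I\in\mathcal P$.

- If $I$ lies in no member of $\mathcal S$, then $\operatorname{osc}_I\delta\le2a_I$.
- If $I\subset K\in\mathcal S$ and $h_I\ge\theta h_K$, then $\operatorname{osc}_I\delta\le2^{\gamma+1}\theta^{-\gamma}a_I$.
- If $I\subset K\in\mathcal S$ and $h_I<\theta h_K$, then $\operatorname{osc}_I\delta\le C\theta^{\gamma\wedge1}a_K$.

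Cubes of the last kind contribute at most $C\theta^{2(\gamma\wedge1)}\|\delta\|^2$ to the sum. Take $\theta$ small. ∎

**Lemma A.3.** *Let $J$ minimize $F_1$ among the descendants $q$ generations below a dyadic cube $I$, and suppose $F_0(J)>0$. For $k=0,1$, there is a linear combination $Z_{k,I}$ of the responses in $I$ such that $\operatorname{Var}Z_{k,I}\le C/F_k(J)$ and*

$$|EZ_{k,I}-\delta(x_I)|\le C\,B_k(f_2,\delta),\qquad B_k(f,\delta)=\frac{a_I[f]_{\beta_k}}{L_k}+\operatorname{osc}_I\delta+h_I^\gamma[\delta]_\gamma,$$

*whenever $\|f_2\|_{(\beta_k)}$ and $\|\delta\|_{(\gamma)}$ are finite.*

*Proof.* We first show that, for a sufficiently small constant $\eta>0$ and all such pairs $(f,\delta)$,

$$\eta|\delta(x_I)|\le\{Q_I(f+\delta,f)/F_k(J)\}^{1/2}+B_k(f,\delta).\tag{A.3}$$

Suppose not. By homogeneity, we may assume that $\delta(x_I)=1$ and that the right side is less than $\eta$. A tilde will denote a function rescaled from $I$ to the unit cube. Put $\Lambda=L_kh_I^{\beta_k}/a_I$, which is at least 1 by (B1). Then $[\tilde f]_{\beta_k}\le\eta\Lambda$.

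Every descendant $J'$ in the generation of $J$ satisfies

$$P(J')\ge F_1(J')\ge F_1(J)\ge F_k(J)>0.$$

Since $Q_I(f+\delta,f)\le\eta^2F_k(J)$, each $J'$ contains a point of the second design where $|f|\le\eta$. Lemma A.1 gives $\|\tilde f\|_{(\beta_k)}\le C\eta\Lambda$.

The same lemma gives $\|\tilde\delta-1\|_{(\beta_k)}\le\|\tilde\delta-1\|_{(\gamma)}\le C\eta$. For small $\eta$, it follows that $\delta\ge1/2$ on $I$, and the geometric series gives $\|1/\tilde\delta\|_{(\beta_k)}\le C$.

Define $g=f\psi_J/\delta$ on $J$ and $g=0$ elsewhere. By the product inequality,

$$[g]_{\beta_k}\le C\eta\Lambda h_I^{-\beta_k}=C\eta L_k/a_I\le L_k/a_J$$

for small $\eta$. So $g$ is feasible for $F_k(J)$. Moreover, $(g+\psi_J,g)=(\psi_J/\delta)(f+\delta,f)$ on $J$. Hence

$$F_k(J)\le4Q_I(f+\delta,f)\le4\eta^2F_k(J),$$

which is impossible for $\eta<1/2$. This proves (A.3).

Let $\mu(f,\delta)$ be the mean vector of the standardized responses $y_{ij}/\sigma_{ij}$ in $I$. Its squared Euclidean norm is $|\mu(f,\delta)|_2^2=Q_I(f+\delta,f)$. On the space of all triples $(\mu,f,\delta)$, consider the seminorm

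$$\eta^{-1}\{F_k(J)^{-1/2}|\mu|_2+B_k(f,\delta)\}.$$

By (A.3), it dominates the linear functional $\delta(x_I)$ on the subspace $\mu=\mu(f,\delta)$. Extend this functional by the Hahn–Banach theorem. The extension has the form $w\cdot\mu+b(f,\delta)$, with

$$|w|_2\le\eta^{-1}F_k(J)^{-1/2},\qquad |b(f,\delta)|\le\eta^{-1}B_k(f,\delta).$$

Take $Z_{k,I}=\sum w_{ij}y_{ij}/\sigma_{ij}$. ∎

For a vector $v$, let $\mathsf P_v$ be the equal mixture of the normal laws with means $\pm v$ and identity covariance. Write $H^2=\int(\sqrt p-\sqrt{p'})^2$ for the squared Hellinger distance.

**Lemma A.4.** *If $|u|_2\le|v|_2$, then $H^2(\mathsf P_v,\mathsf P_{v-u})\le C|u|_2^2\min\{1,|v|_2^2\}$, with an absolute constant $C$.*

*Proof.* Convexity of $H^2$ gives the bound $2(1-e^{-|u|_2^2/8})\le|u|_2^2/4$. This suffices if $|v|_2\ge1$.

Otherwise put $w=v-tu$ for $0\le t\le1$, so that $|w|_2\le2|v|_2\le2$. The density of $\mathsf P_w$ is

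$$p_t(y)=\phi(y)e^{-|w|_2^2/2}\cosh(w\cdot y),$$

where $\phi$ is the standard normal density. Its score in $t$ is $u\cdot w-(u\cdot y)\tanh(w\cdot y)$. By $|\tanh z|\le|z|$ and the Cauchy–Schwarz inequality, the second moment of the score is at most $C|u|_2^2|v|_2^2$. Finally,

$$H^2\le\int_0^1\!\!\int(\partial_t\sqrt{p_t})^2\,dy\,dt,$$

and the inner integral is one quarter of that second moment. ∎

*Proof of Proposition* 2.1. Write $t=t_k(I)$ and $b=\beta_k\wedge1$. By (A.1), every feasible $g$ satisfies $|g(x)-g(y)|\le(|x-y|/t)^b$. Take $c_0=(\psi_0/2)^{1/(\beta_0\wedge1)}$. If $x,y\in I^\circ$ and $|x-y|\le c_0t$, then $g(x)+\psi_I(x)-g(y)\ge\psi_0/2$, so

$$\{g(x)+\psi_I(x)\}^2+g(y)^2\ge\psi_0^2/8.$$

Multiply by $\pi_{jl}$, sum over the pairs, and use the constraints on $\pi$. This proves the first assertion.

Now let $\beta_k\le1$. Join observations in $I$ from different samples when their distance is at most $t$. By the max-flow min-cut theorem, some set of observations of total precision $\mathcal M(I,t)$ meets every edge. Let $D$ be the set of locations of the second-sample observations in $I$ outside this cover. Define

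$$g(x)=-\min\{\psi_I(x),\ (\operatorname{dist}(x,D)/t)^{\beta_k}\},$$

with $g=-\psi_I$ if $D$ is empty. Both functions in the minimum have seminorm at most $L_k/a_I$, so $g$ is feasible.

Outside the cover, $g=0$ at second-sample points and $g+\psi_I=0$ at first-sample points. Both functions are bounded by 1 in absolute value. Hence $Q_I(g+\psi_I,g)\le\mathcal M(I,t)$. ∎

*Proof of Theorem* 2.1. Take $\rho=R/2$, so that $V(\rho)>\rho^2$. The maximal $\rho$-weak cubes are disjoint, and $V(\rho)$ is the sum of $|I|a_I^2$ over them. Choose a finite subfamily $\mathcal Q$ with

$$V'=\sum_{I\in\mathcal Q}|I|a_I^2\ge\rho^2.$$

For a constant $0<\eta\le1/4$, set $s=\eta\rho/\sqrt{V'}\le\eta$. Let $g_{k,I}$ attain (1). With independent uniform signs $\lambda_I$, define

$$\delta=s\sum_{I\in\mathcal Q}\lambda_Ia_I\psi_I,\qquad G_k=s\sum_{I\in\mathcal Q}\lambda_Ia_Ig_{k,I}.$$

We compare the two priors

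$$\text{null: } f_1=f_2=G_1-G_0,\qquad\quad \text{alternative: } f_1=G_1+\delta,\ \ f_2=G_1.$$

At any two points, at most two terms of each sum contribute. Together with (A.1) and (B1), this gives

$$\|\delta\|_{(\gamma)}\le2\eta M,\qquad \|G_1\|_{(\beta_1)}\le2\eta L_1,\qquad \|G_1-G_0\|_{(\beta_0)}\le4\eta L_0.$$

Also $\|\delta\|=\eta\|\psi\|\rho$. The priors are therefore supported on $H_0$ and $H_1(\eta\|\psi\|\rho)$.

Under either mixture, the data in different cubes of $\mathcal Q$ are independent. The remaining data are independent of them and have the same law under both mixtures. In $I$, the standardized mean vector is $\lambda_Iv_I$ under the alternative and $\lambda_I(v_I-u_I)$ under the null. Here $u_I$ and $v_I$ are the standardized values of $sa_I(g_{k,I}+\psi_I,\,g_{k,I})$ for $k=0$ and $k=1$, respectively. Thus

$$|u_I|_2^2=s^2a_I^2F_0(I)\le s^2a_I^2F_1(I)=|v_I|_2^2.$$

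The distance $H^2$ is subadditive over products. Lemma A.4, the bound $s\le1$, and (2) show that the two mixtures satisfy

$$H^2\le Cs^2\sum_{I\in\mathcal Q}a_I^2F_0(I)\min\{1,a_I^2F_1(I)\}\le Cs^2V'/\rho^2=C\eta^2.$$

Total variation is at most $H$, and so is less than $1-2\alpha$ for small $\eta$. The two error probabilities of any test then sum to more than $2\alpha$. ∎

*Proof of Theorem* 2.2. (i) Let $\rho=2R$, so that $V(\rho)<\rho^2$. If a cube of side $2^{-q}$ is weak, then $\rho^2>M^22^{-q(d+2\gamma)}$. In that case $H_1(CR)$ is empty for large $C$, and there is nothing to prove.

Otherwise, every $I\in\mathcal P$ has a weak descendant $q+1$ generations below. These descendants are disjoint, so

$$\sum_{I\in\mathcal P}|I|a_I^2\le2^{(q+1)(d+2\gamma)}V(\rho)\le C\rho^2.\tag{A.4}$$

No descendant $q$ generations below $I$ is weak, because $I$ is the unit cube or its parent was split. In particular, (2) fails for the cube $J$ of Lemma A.3. The variance bounds $v_{k,I}=C/F_k(J)$ therefore satisfy

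$$v_{1,I}\le v_{0,I},\qquad |I|v_{0,I}\le C\rho^2,\qquad |I|^2v_{0,I}v_{1,I}\le C\rho^2|I|a_I^2.\tag{A.5}$$

Write $Z_{k,I}=z_{k,I}+e_{k,I}$ with $Ee_{k,I}=0$, and let $z_k$ be the step function with values $z_{k,I}$. Then

$$ET=\|z_0\|^2-\|z_1-z_0\|^2,$$

$$T-ET=\sum_I|I|\big\{2z_{1,I}e_{0,I}+2(z_{0,I}-z_{1,I})e_{1,I}+e_{1,I}(2e_{0,I}-e_{1,I})-c_I\big\}.$$

The summands are independent, and (B2) gives $Ee_{k,I}^4\le\kappa v_{k,I}^2$. By the Cauchy–Schwarz inequality, (A.4) and (A.5),

$$\operatorname{Var}T\le C\sum_I|I|^2\{(z_{0,I}^2+z_{1,I}^2)v_{0,I}+v_{0,I}v_{1,I}\}\le C\rho^2(\|z_0\|^2+\|z_1\|^2+\rho^2).\tag{A.6}$$

Under $H_0$, Lemma A.3 and (A.4) give $\|z_0\|\le C\rho$. Put $\Delta=\|z_1-z_0\|$. By Chebyshev's inequality, with probability at least $1-\alpha$,

$$T\le C\rho^2-\Delta^2+C\rho\Delta\le AR^2,$$

whatever the value of $\Delta$. This proves the level.

Under the alternative, $[f_2]_{\beta_k}\le L_k$ for both $k$. Lemmas A.2 and A.3, with (A.4), yield

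$$\|z_k-\delta\|^2\le C\sum_I|I|\{a_I^2+(\operatorname{osc}_I\delta)^2\}\le\|\delta\|^2/200+C\rho^2.$$

If $\|\delta\|/\rho$ exceeds a large constant, then $\|z_k-\delta\|\le\|\delta\|/10$ for both $k$. Hence $ET\ge\frac34\|\delta\|^2$, while $\operatorname{Var}T\le C\rho^2\|\delta\|^2$ by (A.6). After increasing that constant, Chebyshev's inequality gives $T>AR^2$ with probability at least $1-\alpha$.

(ii) Now $F_0=F_1$. Carry out the preliminary check and the splitting with $q+1$ in place of $q$. Then (A.4) holds with a larger constant. For each $I\in\mathcal P$, choose two children $I'$ and $I''$. Neither has a weak descendant $q$ generations below. Use the statistic

$$T'=\sum_{I\in\mathcal P}|I|Z_{0,I'}Z_{0,I''}.$$

The two factors are independent. By (A.5), each has variance at most $v_I$, where $|I|v_I\le C\rho^2$ and $|I|^2v_I^2\le C\rho^2|I|a_I^2$.

Let $z'$ and $z''$ be the step functions on $\mathcal P$ formed from the means of the two factors. Using only second moments, we obtain

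$$ET'=\int z'z'',\qquad \operatorname{Var}T'\le C\rho^2(\|z'\|^2+\|z''\|^2+\rho^2).$$

Both $z'$ and $z''$ satisfy the bounds proved for $z_0$ in part (i). Thus $ET'\le C\rho^2$ under $H_0$, and $ET'\ge\frac34\|\delta\|^2$ under $H_1(CR)$. Reject when $T'>AR^2$ and apply Chebyshev's inequality as before. ∎

The next lemma evaluates (3) when the information is evenly spread.

**Lemma A.5.** *In the setting of Sec.* 3*, let $0<r\le1$ and $b,N_0,N_1>0$, and put*

$$\Theta=\min\{r^2N_0,\ r^{4+1/\gamma}N_0N_1\}.$$

(i) *If $\Theta\ge1$ and $F_k(I)\ge bh_IN_k$ for $k=0,1$ and all $I$ with $h_I\ge r^{1/\gamma}$, then $R\le C_br$.*

(ii) *Let $h$ be the dyadic length in $(r^{1/\gamma}/2,\,r^{1/\gamma}]$. If $\Theta\le1$ and $\sum_{I:\,h_I=h}F_k(I)\le bN_k$ for $k=0,1$, then $R\ge c_br$.*

*Proof.* (i) For $h_I\ge r^{1/\gamma}$, the ratio of the left side of (2) to the right side is at least $c_b(\rho/r)^2\Theta$. If $\rho/r$ is a large constant, none of these intervals is weak. Then $V(\rho)\le M^2r^2<\rho^2$.

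(ii) At least half of the intervals of length $h$ satisfy $F_k(I)\le4bhN_k$ for both $k$. For them, the same ratio is at most $C_b(\rho/r)^2\Theta$. If $\rho/r$ is a small constant, they are all weak. Then $V(\rho)\ge M^2h^{2\gamma}/2\ge\rho^2$. ∎

We shall also use the following consequence of the definition of $t_k$:

$$t_k(I)\ge c\,r^{1/(\beta_k\wedge1)}\quad\text{whenever } h_I\ge r^{1/\gamma}.\tag{A.7}$$

*Proof of Corollary* 3.1. Put $r=n^{-e}$ and $N_k=n\min\{1,nr^{1/\beta_k}\}$. Expanding the minima shows that $\Theta=1$. Since $e<1/2$, we have $N_k=n$ when $\beta_k\ge1$. Thus $\beta_k$ may be replaced by $\beta_k\wedge1$ in $N_k$.

For the lower bound, take $h$ as in Lemma A.5(ii). By (A.2), $\sum_{h_I=h}F_k(I)\le Cn$. If $\beta_k\le1$, Proposition 2.1 also bounds this sum by a constant times the number of pairs $(j,l)$ with $|x_{1j}-x_{2l}|\le r^{1/\beta_k}$. That number has expectation at most $Cn^2r^{1/\beta_k}$. So the sum is $O_p(N_k)$, and Lemma A.5(ii) applies.

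For the upper bound, let $h_I\ge r^{1/\gamma}$, and note that $nr^{1/\gamma}\to\infty$. Place in $I^\circ$ at least $ch_I/w$ disjoint bins of length $w=c_1N_k/n^2$. By (A.7), we may choose $c_1\le1$ so that $w\le c_0t_k(I)$. Each bin contains points of both samples with probability at least $c(nw)^2$. The number $S$ of such bins therefore satisfies $ES\ge ch_IN_k$.

The bin indicators are nondecreasing functions of disjoint sets of counts from two independent multinomial vectors. They are therefore negatively associated, and the Chernoff bound $\Pr(S\le ES/2)\le\exp(-ES/8)$ holds (Dubhashi and Ranjan, 1998).

Since $r^2N_0\ge1$, we have $h_IN_k\ge r^{1/\gamma-2}$. This is a positive power of $n$, because $\gamma>1/2$. A union bound over the $O(n)$ intervals, with Proposition 2.1, gives $F_k(I)\ge ch_IN_k$ for all of them with probability tending to one. Apply Lemma A.5(i) and Theorem 2.2. ∎

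*Proof of Corollary* 3.2. Put $r_0=n^{-2\gamma/(4\gamma+1)}$ and $N_0=N_1=n$. In both cases, (A.2) and Lemma A.5(ii) give $R\ge cr_0$.

If $n_1=n+1$, every point $j/n$ with $j\ge1$ belongs to both designs. Proposition 2.1 gives $F_k(I)\ge cnh_I$ for $h_I\ge r_0^{1/\gamma}$. So $R\le Cr_0$ by Lemma A.5(i).

If $n_1=n$, pair $j/(n-1)$ with $j/n$ for $1\le j\le n-1$. These pairs are disjoint and have distance at most $1/n$. Take $r=K(r_0+n^{-\beta_0})$ with $K$ a large constant. By (A.7), $c_0t_0(I)\ge1/n$ whenever $h_I\ge r^{1/\gamma}$. Hence $F_1(I)\ge F_0(I)\ge cnh_I$ for these intervals, and $R\le Cr$.

For the remaining lower bound, let $b=cn^{-\beta_0}$ with $c$ small. The null pair $f_1=f_2=b\sin(2\pi nx)$ and the alternative pair $f_1=b\sin(2\pi x)$, $f_2=0$, give the same mean to every observation. Thus $\rho^*\ge b/\sqrt2$. ∎

*Proof of Corollary* 3.3. For a dyadic interval $I$ of length $h$ and right endpoint $y$, put $m_I=nhy^\nu$. By (A.2), $F_k(I)\le C(m_I+1)$.

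Here $t_k(I)\asymp h$. If $m_I$ exceeds a large constant, a subinterval of $I^\circ$ of length $ch$ contains at least $c'm_I$ points of each sample. Proposition 2.1 then gives $F_k(I)\asymp m_I$. If $m_I$ is bounded, then $I$ is weak for all sufficiently small $\rho$.

Consider $\rho\to0$ with $n\rho^2\to\infty$, and put

$$\Psi_I=\rho^2m_I\min\{1,h^4m_I\}/h=\rho^2\min\{ny^\nu,\ n^2h^5y^{2\nu}\}.$$

The preceding bounds show that $\Psi_I\le c$ implies weakness, and that weakness implies $\Psi_I\le C$. For $z\in I$ we have $y\asymp\max(z,h)$. Define

$$y_0=(n\rho^2)^{-1/\nu},\qquad y_1=(n\rho)^{-2/(5+2\nu)}.$$

Up to constant factors in its value and in $\rho$, the function $h_\rho(z)$ is therefore bounded above and below by

$$\max\Big[y_0\mathbf 1\{z\le y_0\},\ \min\{y_1,\ (n\rho z^\nu)^{-2/5}\}\Big].$$

Integrating the fourth power gives

$$V(\rho)\asymp y_0^5+y_1^5+(n\rho)^{-8/5}\int_{y_1}^1z^{-8\nu/5}\,dz.$$

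Each of the first two terms equals $\rho^2$ at $\rho=n^{-5/(10+2\nu)}$. The last term is of order $(n\rho)^{-8/5}$ if $\nu<5/8$, of order $(n\rho)^{-8/5}\ln n$ if $\nu=5/8$, and of order $y_1^5$ if $\nu>5/8$. Solving $V(\rho)\asymp\rho^2$ and applying Theorem 2.2 gives the three rates. ∎
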